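\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\Pj}{\mathcal P}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Law}{\mathcal L}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\bf\Large The Complexity of Decentralized Proximal SGLD:\\[2pt]
Squared Dimension Times Hitting Time}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Decentralized proximal stochastic gradient Langevin dynamics (DE-PSGLD), introduced by Islam and Zhu, samples a strongly log-concave distribution on a convex set in $\R^d$ with a network of $N$ agents. We determine how its cost depends jointly on the dimension and the network. At fixed 2-Wasserstein accuracy, the worst-case iteration complexity is $d^2T$ up to logarithms, where $T$ is a hitting time of the gossip random walk. The upper bound holds on every connected network. The lower bound holds on a class that includes fully connected, star and circular networks, tori and expanders. The complexity is therefore $d^2N$ on the fully connected network and $d^2N^2$ on the star and the circle. The lower bound uses identical agents, exact gradients and one truncated Gaussian for all admissible stepsizes and penalty parameters, and it already holds for the mean of the network average. We also show that sharing the injected noise removes the network factor from the $d^2$ term.
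\end{abstract}

\section{Introduction}
In decentralized Bayesian learning, each of $N$ agents holds a potential $f_i:\R^d\to\R$ built from its own data and talks only to its neighbors in a graph. When the parameter is known to lie in a convex set $\K$, the agents want to sample from
\begin{equation}
\pi(x)\propto e^{-f(x)}\mathbf 1_{\K}(x),\qquad f=\sum_{i=1}^Nf_i .
\end{equation}
Islam and Zhu \cite{IZ} proposed DE-PSGLD for this task. In each iteration an agent averages with its neighbors, takes a gradient step, moves part of the way toward $\K$, and adds its own Gaussian noise. They state a complexity of $\tilde O(d/\varepsilon^{18})$ for accuracy $\varepsilon$, with the network absorbed in the constant. We ask how good the dependence on the dimension and the network can be under the best tuning.

The answer is $d^2T$, for the following reason. Let $h$ be the time step of the network average, so that about $1/h$ iterations are needed. Independent noises keep the agents about $s=\sqrt{hT}$ apart in each coordinate. If the penalty is stiff, the agents nearest to a wall push the whole network away from it, and a layer of width $s$ along the wall is underpopulated. In an orthant, about $ds$ coordinates should lie in this layer. Once $ds$ is large, a single convex constraint detects the deficit and turns it into an error of constant size. This forces $s\lesssim1/d$, that is, $1/h\gtrsim d^2T$. A softer penalty avoids the repulsion, but it then needs $d^2T$ iterations to tell apart two bodies whose targets have different means.

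\section{Related Work}
Unconstrained decentralized Langevin algorithms are analyzed in \cite{GGHZ,DIG}, with bounds stated through the contraction rate of the mixing matrices. For centralized constrained sampling, polynomial bounds were proved for projected Langevin Monte Carlo in \cite{BEL}, and Lehec \cite{Lehec} obtained $\tilde O(d^3/\varepsilon^4)$ in the 2-Wasserstein distance. For the Moreau--Yosida penalty, \cite{Brosse} gives $\tilde O(d^5/\varepsilon^6)$ in total variation. The rate $\tilde O(d/\varepsilon^{18})$ comes from \cite{GHZ}, and \cite{YZY} improves its accuracy exponent and bounds the regularization bias from below in fixed dimension. We know of no earlier lower bound for DE-PSGLD in terms of the network.

Several of our ideas have a history. The disagreement in noisy linear consensus was computed in \cite{XBK} and expressed through hitting times in \cite{JO}. The retreat of a fluctuating field from a wall is the entropic repulsion of statistical mechanics \cite{BEF,BDZ}. Those results concern Gibbs measures, whereas the stationary law of DE-PSGLD is not explicit, so we prove repulsion from the dynamics. Our upper bound uses convexity as in \cite{DMM,Lehec} and dilations of $\K$ in the spirit of \cite{BEL,Brosse}. Like \cite{XZ}, it pays for the average curvature of the penalty instead of the largest. Correlated injected noise appears in federated sampling in \cite{Deng}.

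Our contributions are the following.
\begin{itemize}
\item We prove a lower bound $\tilde\Omega(d^2T)$ for all admissible tunings of DE-PSGLD on balanced networks (Theorem~\ref{thm:lower}). This is the main result.
\item We prove an upper bound $\tilde O(d^2T/\varepsilon^3)$ on every connected network, so the lower bound is sharp in $d$ and $T$ together (Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}).
\item We show that the product is caused by the independence of the injected noises. With shared noise, $\tilde O(d^2+d\,\trel)$ iterations suffice, where $\trel$ is the relaxation time of the network (Corollary~\ref{cor:shared}).
\end{itemize}

\section{Background and Problem Setup}
\subsection{Penalized Langevin Dynamics}
Let $\Pj_\K$ be the Euclidean projection onto $\K$. For $\gamma>0$ put
\[
q(x)=\frac{\|x-\Pj_\K x\|^2}{2\gamma},\qquad U=f+q,\qquad \pi^\gamma\propto e^{-U}.
\]
The function $q$ is convex, and $\nabla q(x)=(x-\Pj_\K x)/\gamma$ is $\gamma^{-1}$-Lipschitz. The diffusion $dX_t=-\nabla U(X_t)dt+\sqrt2\,d\mathsf B_t$ is reversible with respect to $\pi^\gamma$. We write $\Wc_p$ for the $p$-Wasserstein distance, $B(x,r)$ for a closed ball, and $y_+=\max\{y,0\}$. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

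\subsection{Decentralization}
The mixing matrix $W$ is symmetric and doubly stochastic. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$, with orthonormal eigenvectors $\phi_j$. Let $\rho=\max_{j\ge2}|\lambda_j|$ and $\trel=(1-\rho^2)^{-1}$. Define
\begin{equation}
T_i=\sum_{r\ge0}\big(N(W^{2r})_{ii}-1\big)=N\sum_{j\ge2}\frac{\phi_j(i)^2}{1-\lambda_j^2},\qquad
T=\max_iT_i,\qquad \bar T=\frac1N\sum_iT_i .
\end{equation}
Then $T_i$ is the expected time for the walk with transition matrix $W^2$ to hit $i$ from a uniform start, and $\bar T=\sum_{j\ge2}(1-\lambda_j^2)^{-1}$ is its Kemeny constant \cite{AF}. For $N\ge2$,
\begin{equation}\label{eq:T}
T\ge\bar T\ge\max\{N-1,\trel\},\qquad 1+\lambda_N\ge\frac1{2T}.
\end{equation}
For $N=1$ we set $\rho=T=0$.

\section{Main Results}
\subsection{The Algorithm and the Assumptions}
Given a stepsize $\eta>0$, put
\[
h=\eta/N,\qquad\theta=h/\gamma .
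\]
DE-PSGLD starts from $x_i^{(0)}=0$ and iterates
\begin{equation}\label{eq:alg}
x_i^{(k+1)}=\sum_jW_{ij}x_j^{(k)}-\eta\nabla f_i(x_i^{(k)})-\theta\big(x_i^{(k)}-\Pj_\K x_i^{(k)}\big)-\eta\xi_i^{(k+1)}+\sqrt{2\eta}\,w_i^{(k+1)},
\end{equation}
where the $w_i^{(k)}$ are independent standard Gaussian vectors and the $\xi_i^{(k)}$ are gradient noises. A bar denotes the average over agents, and $x^{(k)}\in\R^{Nd}$ is the concatenated state.

\begin{assumption}\label{as:problem}
The set $\K$ is closed and convex and contains $B(0,1)$. Each $Nf_i$ is $1$-strongly convex and $\kappa$-smooth, with $\|N\nabla f_i(0)\|\le2\sqrt d$. The noise $\xi^{(k+1)}$ is centered given $w^{(k+1)}$ and all earlier noises, and $\E\|N\xi_i^{(k+1)}\|^2\le\sigma^2$.
\end{assumption}

In the notation of \cite{IZ}, $\mu=1/N$, $L=\kappa/N$ and $r=1$. This normalization keeps the target fixed when it is divided among more agents. We call $(\eta,\gamma)$ \emph{admissible} if
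\begin{equation}\label{eq:adm}
\gamma\le1\qquad\text{and}\qquad\kappa h+2\theta\le\min\{1,1+\lambda_N\}.
\end{equation}
Every pair covered by \cite[Theorem 5]{IZ} is admissible. The next assumption is used only for the lower bound.

\begin{assumption}\label{as:net}
The network is $\chi$-balanced: $N\ge2$, $T\le\chi\bar T$, and $W_{ii}\ge1/N$ for all $i$.
\end{assumption}

Vertex-transitive weighted graphs have $T=\bar T$. The condition on $W_{ii}$ holds for Metropolis weights and for every positive semidefinite $W$.

Let $\Err_k$ denote either of the two errors studied in \cite{IZ}, namely $\Wc_2(\Law(\bar x^{(k)}),\pi)$ or $\frac1N\sum_i\Wc_2(\Law(x_i^{(k)}),\pi)$. All our statements hold for both. Each is at least
\[
\Delta_k=\Big\|\E\bar x^{(k)}-\int x\,d\pi\Big\| .
\]

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $\varepsilon_0>0$, and for each $\chi\ge1$ there are $c_\chi,d_\chi>0$, with the following property. Let $W$ be $\chi$-balanced and $d\ge d_\chi$. There exist a compact convex set $\K\supset B(0,1)$ and a point $x_*$ with $\|x_*\|\le2\sqrt d$ such that, for $f_i(x)=\|x-x_*\|^2/(2N)$ and exact gradients, every admissible pair $(\eta,\gamma)$ satisfies at least one of
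\[
\text{\rm(i)}\quad\Delta_k>\varepsilon_0\ \text{ for all }\ k\le\frac{c_\chi\,d^2T}{\log^2(dT)};
\qquad\qquad
\text{\rm(ii)}\quad\lim_{k\to\infty}\Delta_k>\varepsilon_0 .
\]
\end{theorem}

So every tuning is either slow or converges to the wrong mean. The constraint is essential. With the same $f_i$ and $\K=\R^d$, the average $\bar x^{(k)}$ is exactly the unadjusted Langevin algorithm with step $h$, whatever the network.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:problem} hold and $N\ge1$. Put
\[
\ell=\kappa+\frac1\gamma,\qquad\nu=\frac{1-\lambda_N}{1+\lambda_N},\qquad J=\kappa^2d+\frac d{\sqrt\gamma},\qquad v=2hT .
\]
If $\gamma\le d^{-2}$ and $(\frac32+2\nu)h\ell\le1$, then for every $k$,
\begin{equation}\label{eq:upper}
\Err_k^2\le C\Big[d(1-h)^k+d^2\gamma+Jv\Big(1+\frac v\gamma\Big)+h\big(J+\kappa^2d\,\trel+\sigma^2\big)\Big].
\end{equation}
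If every $w_i^{(k)}$ in \eqref{eq:alg} is replaced by one shared vector with law $\mathcal N(0,N^{-1}I_d)$, then \eqref{eq:upper} holds with $v=0$.
\end{theorem}

For a given instance, consider the least $K$ such that some admissible pair gives $\Err_k\le\varepsilon$ for all $k\ge K$. Let $K_\varepsilon(d,W)$ be the supremum of this number over the instances of Assumption~\ref{as:problem} with compact $\K$. The tuning may therefore depend on the instance.

\begin{corollary}\label{cor:main}
Fix $\kappa\ge1$ and $\sigma\ge0$. If $W$ is $\chi$-balanced, $d\ge d_\chi$ and $0<\varepsilon\le\varepsilon_0$, then
\[
\frac{c_\chi\,d^2T}{\log^2(dT)}\ \le\ K_\varepsilon(d,W)\ \le\ C_{\kappa,\sigma}\,\frac{d^2T}{\varepsilon^3}\log\frac d\varepsilon .
\]
The upper bound holds for every $W$ with $N\ge2$ and every $d$.
\end{corollary}

\begin{corollary}\label{cor:shared}
Fix $\kappa,\sigma,\varepsilon$ and suppose $\lambda_N\ge-1/2$. With shared noise, $O\big((d^2+d\,\trel)\log(2d)\big)$ iterations suffice for $\Err_k\le\varepsilon$.
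\end{corollary}

The set in Theorem~\ref{thm:lower} has a large outer radius, on which the upper bound does not depend. The linear dependence on $d$ stated in \cite[Corollary 6]{IZ} fails even for bounded radius: one step of our proof, Lemma~\ref{lem:soft}, gives $\Omega(d^2)$ on every network with $B(0,1)\subset\K\subset B(0,3)$. The discrepancy comes from the normalizing constant $Z_\K$, which the proof of that corollary treats as independent of $d$.

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. Theorem~\ref{thm:upper} and the corollaries are proved in Appendix~\ref{app:upper}.

\section{Network Examples}
The table uses Metropolis weights $W_{ij}=1/(1+\max\{\deg i,\deg j\})$ on edges. Its first three rows are the connected topologies tested in \cite{IZ}. The last two columns hold at fixed accuracy and omit logarithms.
\begin{center}
\begin{tabular}{lcccc}
\hline
Network&$\trel$&$T$&DE-PSGLD (sharp)&Shared noise (upper bound)\\\hline
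Fully connected&$1$&$N$&$d^2N$&$d^2$\\
Circular&$N^2$&$N^2$&$d^2N^2$&$d^2+dN^2$\\
Star&$N$&$N^2$&$d^2N^2$&$d^2+dN$\\
Square torus&$N$&$N\log N$&$d^2N$&$d^2+dN$\\
Expander&$1$&$N$&$d^2N$&$d^2$\\\hline
\end{tabular}
\end{center}
All five are balanced. The fully connected network, the circle and the torus are vertex-transitive. For the star, $W$ has eigenvalues $1$, $0$ and $1-1/N$, the last with multiplicity $N-2$, and the symmetry of the leaves gives $T\le2\bar T$. For expanders, $N-1\le\bar T\le T\le N\trel$.

The spectral gap alone does not determine the cost. The star and the circle have very different gaps and the same complexity. The fully connected network has $\rho=0$, yet its complexity grows linearly with $N$.

\section{Conclusion}
On balanced networks and at fixed accuracy, $d^2T$ iterations of DE-PSGLD are necessary and sufficient in the worst case, up to logarithms. No sharper analysis or admissible retuning can remove either factor, while a shared random seed removes $T$ from the $d^2$ term. We have not determined the optimal power of $\varepsilon$ or the complexity on unbalanced networks, and the lower bound concerns constant $\eta$ and $\gamma$, as in \cite{IZ}.

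\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The argument has four steps.
\begin{enumerate}
\item We show that $d^2/\theta$ iterations are always needed. This settles soft penalties, $\theta\lesssim1/T$.
\item For stiff penalties, we show that every agent is repelled from the end of a half-line.
\item We build a convex set that turns this repulsion into a constant error.
\item We combine these sets into one product that works for all tunings.
\end{enumerate}
The lemmas are proved in Appendix~\ref{app:lemmas}. A \emph{run} on $\K$ means \eqref{eq:alg} with $f_i=\|x-x_*\|^2/(2N)$, $\xi=0$ and an admissible pair. By \eqref{eq:adm},
\begin{equation}\label{eq:adm2}
h\le\theta\le\tfrac12,\qquad\tfrac32(h+\theta)\le\min\{1,1+\lambda_N\}.
\end{equation}

\subsection{Soft penalties}
Projections act agent by agent on concatenated vectors.

\begin{lemma}\label{lem:compare}
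Let $x,x'$ be runs on closed convex sets $\K,\K'$ of dimension at most $d$, with the same $x_*$ and the same noise. Let $e=x-x'$.
\begin{enumerate}
\item[(a)] $\|e^{(k+1)}\|\le(1-h/3)\|e^{(k)}\|+\|\Pj_\K x'^{(k)}-\Pj_{\K'}x'^{(k)}\|$.
\item[(b)] A run converges in $\Wc_2$ to a unique stationary law, which has all exponential moments. If $0\in\K$ and $\|x_*\|\le2\sqrt d$, then $\E\|x^{(k)}\|^2\le22N^2d$, both from the start $0$ and in stationarity.
\item[(c)] If $\K'=\K+\mathcal S$ with $\mathcal S\subset B(0,\delta)$, and $e^{(0)}=0$, then $\|\bar e^{(k)}\|^2\le\frac32\theta\delta^2\min\{k,\frac3{2h}\}$.
\end{enumerate}
\end{lemma}

For $j=1,2$ define the convex bodies
\[
\K_j=\Big\{(t,y,z)\in[-1,1]\times\R^m\times\R^m:\ (\|y\|-1)_++(\|z\|-1)_+\le\frac{j+t}m\Big\}.
\]
For large $m$ we have $B(0,1)\subset\K_1\times\K_2\subset B(0,3)$.

\begin{lemma}\label{lem:soft}
There are absolute constants $\varepsilon_1\in(0,0.1]$ and $m_0$ such that the following holds for $m\ge m_0$ and every $W$. If a run on $\K_1\times\K_2$ with $x_*=0$, started at $0$, has $\Delta_k\le\varepsilon_1$ for some $k\in\mathbb N\cup\{\infty\}$, then $k\ge cm^2/\theta$ and $\gamma\le C/m^2$.
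\end{lemma}

\subsection{Repulsion from a wall}
Here and in the next subsection we translate coordinates so that the Gaussian is centered at $0$. The \emph{half-line chain} is the run on $(-\infty,0]$:
\begin{equation}\label{eq:half}
x^{(k+1)}=Ax^{(k)}-g^{(k)}+\sqrt{2\eta}\,w^{(k+1)},\qquad A=W-hI,\qquad g_i^{(k)}=\theta\,(x_i^{(k)})_+ .
\end{equation}
Let $x\in\R^N$ have its stationary law, and put $Y=\bar x$ and $F=-\E Y$. The target is the law of $-|Z|$ for a standard Gaussian $Z$. Its mean is $-F_0$ with $F_0=\sqrt{2/\pi}$, and the bound $e^{-y^2/2}\ge1-y^2/2$ gives
\begin{equation}\label{eq:M}
M(\alpha):=\E e^{-\alpha|Z|}\ge F_0\,\alpha^{-1}(1-\alpha^{-2}).
\end{equation}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:repulsion}
Let $W$ be $\chi$-balanced. There are $c_1\in(0,1)$ and $C_1\ge1$, depending only on $\chi$, such that if $C_1\sqrt\gamma\le s\le\min\{\frac12,\sqrt{hT}\}$ and $0<\alpha\le1/s$, then
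\[
\E e^{\alpha Y}\le(1+\gamma)F\,\alpha^{-1}e^{-c_1\alpha s}.
\]
\end{lemma}

The gain is of first order in $\alpha s$. Passing from the average to a single agent costs only a second-order term.

\begin{lemma}\label{lem:agent}
Let $N\ge2$, $W_{ii}\ge1/N$ for all $i$, and $s=\sqrt{hT}\le1/4$. If $\alpha>0$ and $\E e^{\alpha Y}\le M_0\le1$, then
\[
\max_i\E e^{\alpha x_i}\le e^{20\alpha^2s^2}M_0^{\,1-16s^2}.
\]
\end{lemma}

\subsection{A constraint that the agents almost never meet}
Fix $\beta\in(0,1/4)$ and let $n_0=\lceil C_2\log(dT)\rceil$. For an integer $\alpha\ge4$ with $n=\alpha n_0<d$, define the closed convex set
\[
\mathcal C_\alpha=\Big\{(t,y)\in[-1,1]\times(-\infty,0]^n:\ \sum_{j=1}^ne^{\alpha y_j}\le(1+\beta t)\,nM(\alpha)\Big\}.
\]
By \eqref{eq:M}, $M(\alpha)\ge1/(2\alpha)\ge2e^{-\alpha}$. Hence $\mathcal C_\alpha$ contains the unit ball centered at $o=(0,-2,\dots,-2)$.

\begin{lemma}\label{lem:cut}
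Let $N\ge2$ and let $C_2$ be large enough in terms of $\beta$.
\begin{enumerate}
\item[(a)] Under the standard Gaussian restricted to $\mathcal C_\alpha$, the mean of $t$ is at least $0.4$.
\item[(b)] Suppose that $h\ge1/(d^2T)$ and that the half-line chain has $\max_i\E e^{\alpha x_i}\le(1-2\beta)M(\alpha)$. Then the run on $\mathcal C_\alpha$ has $\lim_k\E\bar t^{(k)}\le0.1$.
\end{enumerate}
\end{lemma}

\subsection{Completing the proof}
Put $u=c_1/40$ and $\beta=c_1u/16$, and take $C_2$ from Lemma~\ref{lem:cut}. Below we choose a small $s_0\le u/8$ and then a large $d_\chi$, both depending only on $\chi$.

\paragraph{The instance.} Let $\K^\infty\subset\R^d$ be the product of the following blocks:
\begin{itemize}
\item $\K_1$ and $\K_2$ with $m=\lfloor d/8\rfloor-1$, which use at most $d/2$ coordinates;
\item $\mathcal C_\alpha$ for every power of two $\alpha\in[4,d/(16n_0)]$, which use at most $d/4$ coordinates;
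\item a half-line $(-\infty,0]$ in each of the remaining coordinates, of which there are at least $d/4$.
\end{itemize}
The blocks contain unit balls centered at $0$, $o$ and $-2$ respectively, and we start there. Moving this starting point to the origin gives $B(0,1)\subset\K^\infty$ and $\|x_*\|\le2\sqrt d$. Both the target and the run factor over the blocks.

We first prove the dichotomy for $\K^\infty$, with $\varepsilon_1$ in place of $\varepsilon_0$.

\paragraph{Case 1: $\theta T\le C_1^2$.} By Lemma~\ref{lem:soft}, $\Delta_k>\varepsilon_1$ for all $k<cm^2T/C_1^2$. So (i) holds.

\paragraph{Case 2: $\sqrt{hT}\le16n_0/d$.} In a half-line coordinate $g\ge0$, so $\E\bar x^{(k)}\le-2(1-h)^k\le-1$ for $k\le1/(2h)$. The target mean is $-F_0>-0.8$, and $1/(2h)\ge d^2T/(512n_0^2)$. So (i) holds.

\paragraph{Case 3: $\theta T>C_1^2$ and $\sqrt{hT}>16n_0/d$.} Here $h\ge1/(d^2T)$. We prove (ii) by contradiction, so suppose that $\lim_k\Delta_k\le\varepsilon_1$. Lemma~\ref{lem:soft} and the half-line coordinates give
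\begin{equation}\label{eq:small}
\gamma\le C/d^2,\qquad|F-F_0|\le1/\sqrt d .
\end{equation}
Let $s=\min\{s_0,\sqrt{hT}\}$. Since $hT=\theta T\gamma$, we have $s\ge C_1\sqrt\gamma$ for $d\ge d_\chi$. Choose a power of two $\alpha$ with $u/2\le\alpha s\le u$; then $\alpha\ge4$. By Lemma~\ref{lem:repulsion},
\[
\E e^{\alpha Y}\le M_0:=(1+\gamma)F\alpha^{-1}e^{-c_1\alpha s}.
\]
By \eqref{eq:small}, $M_0\le1$ and $M_0\ge cus$. Also $20\alpha^2s^2-c_1\alpha s\le-c_1\alpha s/2\le-4\beta$. With \eqref{eq:M} this gives
\begin{equation}\label{eq:gap}
\frac{M_0}{M(\alpha)}\le\frac{e^{20\alpha^2s^2}M_0^{\,1-16s^2}}{M(\alpha)}
\le e^{-4\beta}\cdot\frac{(1+\gamma)F\,M_0^{-16s^2}}{F_0(1-\alpha^{-2})}\le1-2\beta .
\end{equation}
The last inequality holds for small $s_0$ and large $d_\chi$, because the last fraction tends to $1$ uniformly as $s\to0$ and $d\to\infty$. This fixes $s_0$.

Suppose first that $\sqrt{hT}\le s_0$. Then $\alpha\le1/s\le d/(16n_0)$, so $\mathcal C_\alpha$ is one of the blocks. By Lemma~\ref{lem:agent} and \eqref{eq:gap}, Lemma~\ref{lem:cut} applies and gives $\lim_k\Delta_k\ge0.3$, a contradiction.

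Suppose next that $\sqrt{hT}>s_0$, so that $\alpha\le u/s_0$. Let $Y_k$ be the average of the half-line chain started at $-2$, and define
\[
Y^c_{k+1}=(1-h)Y_k^c-\theta(Y_k^c)_++\sqrt{2\eta}\,\bar w^{(k+1)},\qquad Y_0^c=-2 .
\]
The map $y\mapsto(1-h)y-\theta y_+$ is increasing and $\bar g^{(k)}\ge\theta(Y_k)_+$, so $Y_k\le Y_k^c$ for all $k$. The chain $Y^c$ is a run with one agent. By \eqref{eq:adm2}, Theorem~\ref{thm:upper} applies to it with $N=d=\kappa=1$. Since $h\le\gamma$, its stationary law is within $C\gamma^{1/4}$ of $\Law(-|Z|)$ in $\Wc_2$. As $\E|Y_k^c-Y_k|=\E Y_k^c-\E Y_k$, we get
\[
\Wc_1\big(\Law(Y),\Law(-|Z|)\big)\le C\gamma^{1/4}+|F-F_0|\le C/\sqrt d .
\]
The function $\min\{e^{\alpha y},1\}$ is $\alpha$-Lipschitz, so $\E e^{\alpha Y}\ge M(\alpha)-C\alpha/\sqrt d$. For $d\ge d_\chi$ this contradicts \eqref{eq:gap}.

\paragraph{Truncation.} With the starting point as origin, let $\K=\K^\infty\cap B(0,R)$. The projections of a point $z$ onto $\K$ and $\K^\infty$ agree if $\|z\|\le R$, and otherwise differ by at most $2\|z\|\le2\|z\|^2/R$. By Lemma~\ref{lem:compare}(a) and (b), the two runs satisfy
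\[
\E\|e^{(k)}\|\le\min\{k,3/h\}\cdot44N^2d/R .
\]
Alternative (i) involves only $k\le d^2T$, and we proved (ii) only when $h\ge1/(d^2T)$. The target mean also converges as $R\to\infty$. So one large $R$, independent of $(\eta,\gamma)$, changes all relevant $\Delta_k$ by at most $\varepsilon_1/2$. The theorem follows with $\varepsilon_0=\varepsilon_1/2$.\qed

\section{Proofs of Theorem~\ref{thm:upper} and the Corollaries}\label{app:upper}
We compare each agent with a stationary diffusion plus an independent Gaussian disagreement. The next lemma collects what we need about $\pi^\gamma$. Put $U_i=Nf_i+q$, so that $U=\frac1N\sum_iU_i$.

\begin{lemma}\label{lem:static}
Let Assumption~\ref{as:problem} hold and $\gamma\le d^{-2}$. Let $X\sim\pi^\gamma$ and $Z\sim\mathcal N(0,I_d)$ be independent. Then
\[
\Wc_2(\pi^\gamma,\pi)\le Cd\sqrt\gamma,\qquad\E\|X\|^2\le9d,\qquad\E\|N\nabla f_i(X)\|^2\le C\kappa^2d,\qquad\E\|\nabla U_i(X)\|^2\le CJ,
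\]
and $\E[U_i(X+\sqrt vZ)-U_i(X)]\le CJv(1+v/\gamma)$ for all $v\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X_t$ be the stationary Langevin diffusion for $U$. We drive it by a Brownian motion with $\mathsf B_{(k+1)h}-\mathsf B_{kh}=\sqrt\eta\,\bar w^{(k+1)}$, taking $X_0$ and the Brownian bridges independent of everything else. Define
\[
D_i^{(0)}=0,\qquad D_i^{(k+1)}=\sum_jW_{ij}D_j^{(k)}+\sqrt{2\eta}\,\big(w_i^{(k+1)}-\bar w^{(k+1)}\big).
\]
Then $D$ is independent of $X$, $\bar D^{(k)}=0$, and $D_i^{(k)}$ is a centered isotropic Gaussian with variance at most $2hT_i\le v$ per coordinate. With shared noise $D=0$, and the rest of the proof is the same with $v=0$.

Let $e_i^{(k)}=x_i^{(k)}-X_{kh}-D_i^{(k)}$. Fix $k$, drop it from the notation, and shift time so that the step covers $[0,h]$. Writing $W$ also for $W\otimes I_d$, we have $e^+=We-hb-h\zeta-\eta\xi$, where
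\[
b_i=\frac1h\int_0^h\big(\nabla U_i(x_i)-\nabla U_i(X_t)\big)dt,\qquad
\zeta_i=\frac1h\int_0^h(N\nabla f_i-\nabla f)(X_t)\,dt .
\]
Put $\mathcal D=\ip e{(I-W^2)e}$. Then $\|(I-W)e\|^2\le\nu\mathcal D$. Since $\sum_i\zeta_i=0$, we also have $|\ip{We}\zeta|\le\sqrt{\trel\mathcal D}\,\|\zeta\|$. Young's inequality gives
\begin{align}
\|We-hb-h\zeta\|^2&=\|e\|^2-\mathcal D-2h\ip eb+2h\ip{(I-W)e}b-2h\ip{We}\zeta+h^2\|b+\zeta\|^2\nonumber\\
&\le\|e\|^2-2h\ip eb+(\tfrac32+2\nu)h^2\|b\|^2+5\trel h^2\|\zeta\|^2 .\label{eq:step}
\end{align}

Let $\mathcal B_i(y,z)=U_i(y)-U_i(z)-\ip{\nabla U_i(z)}{y-z}$ and $y_i=X_0+D_i$. Expanding the definitions,
\[
\ip{e_i}{\nabla U_i(x_i)-\nabla U_i(X_t)}=\mathcal B_i(y_i,x_i)+\mathcal B_i(x_i,X_t)-\mathcal B_i(y_i,X_t).
\]
The first term is at least $\|e_i\|^2/2$ by strong convexity. The second is at least $\|\nabla U_i(x_i)-\nabla U_i(X_t)\|^2/(2\ell)$ by convexity and smoothness. By Jensen's inequality and the stepsize condition, the right side of \eqref{eq:step} is at most
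\[
(1-h)\|e\|^2+2\sum_i\int_0^h\mathcal B_i(y_i,X_t)\,dt+5\trel h^2\|\zeta\|^2 .
\]

The remaining Bregman term does not involve the algorithm. Since $D_i$ is centered and independent of $X$, and $(X_0,X_t)$ has the same law as $(X_t,X_0)$,
\[
\E\mathcal B_i(y_i,X_t)=\E\big[U_i(X_0+D_i)-U_i(X_0)\big]+\E\ip{\nabla U_i(X_0)}{X_0-X_t}.
\]
The last term equals $\int_0^t\E\ip{\nabla U_i(X_0)}{\nabla U(X_r)}dr\le CJt$. The gradient noise is centered and adds at most $Nh^2\sigma^2$ to $\E\|e^+\|^2$. By Lemma~\ref{lem:static}, $a_k=\E\|e^{(k)}\|^2/N$ therefore satisfies $a_0\le9d$ and
\[
a_{k+1}\le(1-h)a_k+Ch\big[Jv(1+v/\gamma)+h(J+\kappa^2d\,\trel+\sigma^2)\big].
\]
Finally, $\Err_k\le\sqrt{a_k}+\sqrt{dv}+\Wc_2(\pi^\gamma,\pi)$ and $d\le J$. This proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:main} and~\ref{cor:shared}]
The lower bound follows from Theorem~\ref{thm:lower} and $\Err_k\ge\Delta_k$. For the upper bound take $\gamma=\varepsilon^2/d^2$, so that $J=\kappa^2d+d^2/\varepsilon$, and $h=c\varepsilon^2/(TJ+\sigma^2)$. Then $hT\ell\le2c$. By \eqref{eq:T}, $\nu\le4T$ and $\trel\le T$. So for small $c$ the pair is admissible, Theorem~\ref{thm:upper} applies, and $v\le\gamma$. We get $\Err_k\le C\varepsilon$ for all $k\ge h^{-1}\log(d/\varepsilon^2)$, and we replace $\varepsilon$ by $\varepsilon/C$.

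With shared noise, $v=0$ and $\nu\le3$. The same argument works with $h=c\varepsilon^2/(J+\kappa^2d\,\trel+\sigma^2)$.
\end{proof}

\section{Proofs of the Technical Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:compare}}
Let $n_i=x_i-\Pj_\K x_i$, $n_i'=x_i'-\Pj_{\K'}x_i'$ and $b=n-n'$. Then $e^+=e-(I-W)e-he-\theta b$. Apply the Cauchy--Schwarz inequality with weights $1-\lambda_N$, $\frac32h$ and $\frac32\theta$, whose sum is at most $2$ by \eqref{eq:adm2}. Since $\|(I-W)e\|^2\le(1-\lambda_N)\ip e{(I-W)e}$, it gives
\[
\|(I-W)e+he+\theta b\|^2\le2\ip e{(I-W)e}+\tfrac43h\|e\|^2+\tfrac43\theta\|b\|^2 .
\]
Hence
\begin{equation}\label{eq:energy}
\|e^+\|^2\le(1-\tfrac23h)\|e\|^2-2\theta\ip eb+\tfrac43\theta\|b\|^2 .
\end{equation}

(c) Write $\Pj_{\K'}x_i'=p'+z$ with $p'\in\K$ and $z\in\mathcal S$, and let $p=\Pj_\K x_i$. Since $p'\in\K$ and $p+z\in\K'$, the projection inequalities give $\ip{n_i}{p-p'}\ge0$ and $\ip{n_i'}{p'-p}\ge0$. As $e_i=b_i+(p-p')-z$, we obtain $\ip{e_i}{b_i}\ge\|b_i\|^2-\delta\|b_i\|$. Now $2\delta\|b_i\|-\frac23\|b_i\|^2\le\frac32\delta^2$, so \eqref{eq:energy} gives
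\[
\|e^+\|^2\le(1-\tfrac23h)\|e\|^2+\tfrac32N\theta\delta^2 .
\]
Iterate and use $\|\bar e\|^2\le\|e\|^2/N$.

(a) Taking $\mathcal S=\{0\}$ shows that the noiseless update $\Phi_\K$ has Lipschitz constant at most $\sqrt{1-2h/3}\le1-h/3$. Also $\Phi_\K-\Phi_{\K'}=\theta(\Pj_\K-\Pj_{\K'})$ and $\theta\le1$.

(b) Contraction gives the stationary law and the convergence. Let $\mathbf z$ be the state in which every agent is at $(hx_*+\theta\Pj_\K x_*)/(h+\theta)$. It is fixed by $\Phi_\K$. In stationarity, $\|x-\mathbf z\|$ is stochastically dominated by $\sqrt{2\eta}\sum_{l\ge0}(1-h/3)^l\|w^{(l+1)}\|$, which has all exponential moments. Under the additional hypotheses, $\|\mathbf z\|^2\le4Nd$ and
\[
\E\|x^{(k+1)}-\mathbf z\|^2\le(1-\tfrac23h)\E\|x^{(k)}-\mathbf z\|^2+2hN^2d .
\]
So $\E\|x^{(k)}-\mathbf z\|^2\le7N^2d$ and $\E\|x^{(k)}\|^2\le22N^2d$.\qed

\subsection{Proof of Lemma~\ref{lem:soft}}
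Use polar coordinates with $\|y\|=1+a/m$ and $\|z\|=1+b/m$. Under the standard Gaussian restricted to $\K_j$, the density of $t$ is proportional to
\[
e^{-t^2/2}\iint_{a_++b_+\le j+t}\psi_m(a)\psi_m(b)\,da\,db,\qquad\psi_m(a)=(1+a/m)_+^{m-1}e^{-(1+a/m)^2/2}.
\]
We have $\psi_m(a)\to e^{a-1/2}$, and $\psi_m(a)\le Ce^{a/2}$ for $a\le3$ and $m\ge2$. Also
\[
\iint_{a_++b_+\le r}e^{a+b}\,da\,db=1+2(e^r-1)+\int_0^rwe^w\,dw=(1+r)e^r .
\]
Let $\omega$ be the probability measure on $[-1,1]$ proportional to $e^{t-t^2/2}$. By dominated convergence, the target mean of $t$ on $\K_j$ tends to
\[
\E_\omega t+\frac{\operatorname{Var}_\omega t}{1+j+\E_\omega t}.
\]
These limits differ for $j=1,2$. So for some absolute $\varepsilon_1\in(0,0.1]$ and all $m\ge m_0$, the two target means differ by at least $3\varepsilon_1$.

If $\Delta_k\le\varepsilon_1$, the expected averages of the runs on $\K_1$ and $\K_2$ must then differ by at least $\varepsilon_1$. But $\K_2=\K_1+\mathcal S$ with $\mathcal S=\{(0,y,z):\|y\|+\|z\|\le1/m\}$. Lemma~\ref{lem:compare}(c) gives $\varepsilon_1^2\le\frac32\theta m^{-2}\min\{k,\frac3{2h}\}$, which proves both claims.\qed

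\subsection{Proof of Lemma~\ref{lem:repulsion}}
\emph{Step 1: the density in terms of the push.} Let $g=\theta x_+$ and $V=(1-h)Y-\bar g$. By stationarity, $Y$ has the law of $V+\sqrt{2h}Z$, with $Z$ an independent standard Gaussian. In particular $\E\bar g=hF$. Let $\tilde Y=V+\sqrt{2h\upsilon}\,Z$, with $\upsilon$ independent and uniform on $[0,1]$. Then $Y$ has the law of $\tilde Y+\sqrt{2h(1-\upsilon)}\,Z'$, with $Z'$ another independent standard Gaussian.

Let $\psi$ have a locally Lipschitz derivative, with $\psi''$ of at most exponential growth. Integrating the heat equation gives
\begin{equation}\label{eq:heat}
h\,\E\psi''(\tilde Y)=\E[\psi(Y)-\psi(V)].
\end{equation}
Hence $\tilde Y$ has density $p(y)=h^{-1}\E[(Y-y)_+-(V-y)_+]$. Since $\bar g\ge\theta Y_+$ and $h=\gamma\theta$, we have $Y-V=hY+\bar g\le(1+\gamma)\bar g$. Therefore
\begin{equation}\label{eq:density}
p(y)\le\frac{1+\gamma}h\,\E[\bar g;\,Y>y]\le F'-\frac1h\,\E[\bar g;\,Y\le y],\qquad F':=(1+\gamma)F .
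\end{equation}

\emph{Step 2: the mass outside the wall.} Write $z=y_+/\sqrt\gamma$ and take $\psi(y)=e^z-1-z$. Since $V_+\le(1-\theta)Y_+$, the power series of $\psi$ gives $\psi(V)\le(1-\theta)^2\psi(Y)\le(1-\frac32\theta)\psi(Y)$. By convexity, $\E\psi(Y)\ge\E\psi(\tilde Y)$. So \eqref{eq:heat} gives $\int_0^\infty e^zp\,dy\ge\frac32\int_0^\infty(e^z-1-z)p\,dy$, that is,
\[
\int_0^\infty e^zp\,dy\le3\int_0^\infty(1+z)p\,dy .
\]
Using $3(1+z)\le\frac12e^z+15\cdot\mathbf 1_{z\le4}$ and $p\le F'$, we obtain
\begin{equation}\label{eq:tail}
\int_0^\infty e^{y/\sqrt\gamma}p(y)\,dy\le120F'\sqrt\gamma .
\end{equation}

\emph{Step 3: the mass missing inside.} Put $a=s/(150\chi)$ and take $C_1\ge300\chi$, so that $4h\le a^2$. We claim that
\begin{equation}\label{eq:deficit}
\int_{-5a}^0(F'-p(y))\,dy\ge c'F's,
\end{equation}
where $c'>0$ depends only on $\chi$. The integrand is nonnegative, so the claim is clear if $\Pp(\tilde Y\in[-5a,-4a])\le F'a/2$. Assume the opposite. Since $\Pp(\sqrt{2h}|Z'|\le a)\ge\frac12$, we then have
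\begin{equation}\label{eq:window}
\Pp(Y\in[-6a,-3a])\ge F'a/4 .
\end{equation}
We show that a fixed fraction of the push is delivered while the average is below $-a$.

Follow the stationary chain for $\tau=\lfloor s^2/h\rfloor$ steps. The hypotheses give $2\le\tau\le T$, $\theta\tau\ge1$ and $s^2/2\le h\tau\le s^2\le\frac14$. Define the accumulated noise, the trajectory without the wall, and the total push by
\[
G^{(r)}=\sqrt{2\eta}\sum_{l=1}^rA^{r-l}w^{(l)},\qquad y^{(r)}=A^rx^{(0)}+G^{(r)},\qquad S=\sum_{r=0}^{\tau-1}\bar g^{(r)} .
\]
Then $x^{(r)}=y^{(r)}-\sum_{l<r}A^{r-1-l}g^{(l)}$, and in particular $\bar x^{(r)}\le\bar y^{(r)}$. The $\ell_1$ operator norm of $A$ is at most $1+h$, and $(1+h)^\tau\le2$. So $\frac1N\|x^{(r)}-y^{(r)}\|_1\le2S$ for $r<\tau$, and
\[
S=\frac\theta N\sum_{r<\tau}\sum_i(x_i^{(r)})_+\ge\frac\theta N\sum_{r<\tau}\sum_i(y_i^{(r)})_+-2\theta\tau S .
\]
Since $1+2\theta\tau\le3\theta\tau$, this gives
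\begin{equation}\label{eq:S}
S\ge\frac1{3\tau N}\sum_{r<\tau}\sum_i(y_i^{(r)})_+ .
\end{equation}

The initial state $x^{(0)}$, the process $\bar G$ and the process $(G_i-\bar G)_i$ are independent. Consider the event
\[
\mathcal E=\Big\{\bar x^{(0)}\in[-6a,-3a],\ \max_{r<\tau}|\bar G^{(r)}|\le a\Big\}.
\]
For $r\le\tau$ we have $(1-h)^r\ge\frac34$. So on $\mathcal E$, $-7a\le\bar y^{(r)}\le-a$ for all $r<\tau$. The process $(1-h)^{-r}\bar G^{(r)}$ is a Brownian motion sampled at times at most $2h\tau(4/3)^2\le4s^2$. By Brownian scaling and \eqref{eq:window},
\begin{equation}\label{eq:event}
\Pp(\mathcal E)\ge p_0F'a/4,\qquad p_0:=\Pp\Big(\sup_{t\le4}|\mathsf B_t|\le\frac1{150\chi}\Big)>0 .
\end{equation}

Next we bound the disagreement from below. For $z\in[0,1]$ we have $\sum_{l<r}z^l\ge r/(1+r(1-z))$. Apply this to $z=(\lambda_j-h)^2$ with $j\ge2$, for which $0\le1-z\le1-\lambda_j^2+2h$. For $r<\tau$,
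\[
1+r(1-z)\le\tfrac32+T(1-\lambda_j^2)\le4T(1-\lambda_j^2).
\]
Hence
\[
\varsigma_{i,r}^2:=\operatorname{Var}\big(G_i^{(r)}-\bar G^{(r)}\big)=2\eta\sum_{j\ge2}\phi_j(i)^2\sum_{l<r}(\lambda_j-h)^{2l}\ge\frac{hr}2\cdot\frac{T_i}T .
\]
Since $\sqrt{T_i/T}\ge T_i/T$, $\bar T/T\ge1/\chi$ and $\frac1\tau\sum_{r<\tau}\sqrt r\ge\sqrt\tau/4$, the average of $\varsigma_{i,r}$ over $i$ and $r<\tau$ is at least $s/(8\chi)$.

For real $b$ we have $\E(b+\varsigma Z)_+\ge\E[b+\varsigma Z;\,Z>0]=b/2+\varsigma/\sqrt{2\pi}$. Given $x^{(0)}$ and $\bar G$, each $y_i^{(r)}$ is Gaussian with variance $\varsigma_{i,r}^2$, and the conditional means average over $i$ to $\bar y^{(r)}$. So on $\mathcal E$, \eqref{eq:S} gives
\[
\E[S\mid x^{(0)},\bar G]\ge\frac13\Big(-\frac72a+\frac{150}{8\sqrt{2\pi}}\,a\Big)\ge a .
\]
On $\mathcal E$ all of this push is delivered while $\bar x^{(r)}\le-a$. By stationarity and \eqref{eq:event},
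\[
\tau\,\E[\bar g;\,Y\le-a]\ge\E[S;\,\mathcal E]\ge p_0F'a^2/4 .
\]
Since $h\tau\le s^2$, \eqref{eq:density} now gives $F'-p(y)\ge p_0F'a^2/(4s^2)$ on $[-a,0]$. This proves \eqref{eq:deficit}.

\emph{Step 4: conclusion.} We have $\alpha\le1/\sqrt\gamma$, and $e^{\alpha y}\ge\frac12$ on $[-5a,0]$. So $p\le F'$, \eqref{eq:tail} and \eqref{eq:deficit} give
\[
\E e^{\alpha\tilde Y}\le F'\big(\alpha^{-1}-c's/2+120\sqrt\gamma\big).
\]
Also $\E e^{\alpha Y}\le e^{\alpha^2h}\E e^{\alpha\tilde Y}$ and $\alpha^2h\le\alpha s/C_1^2$. Hence
\[
\E e^{\alpha Y}\le F'\alpha^{-1}\exp\Big(-\alpha s\Big(\frac{c'}2-\frac{120}{C_1}-\frac1{C_1^2}\Big)\Big).
\]
The constant $c'$ does not depend on $C_1$, so a large $C_1$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:agent}}
By \eqref{eq:T}, $h\le1/(16T)\le1/N\le W_{ii}$. So $\tilde W=A/(1-h)$ is symmetric and doubly stochastic. Also $1+\lambda_j\ge8h$, so the eigenvalues of $\tilde W$ satisfy
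\[
1-\tilde\lambda_j^2=\frac{(1-\lambda_j)(1+\lambda_j-2h)}{(1-h)^2}\ge\frac{1-\lambda_j^2}2 .
\]
Hence $\sum_{l\ge0}(N(\tilde W^{2l})_{ii}-1)\le2T$. The terms are nonnegative and nonincreasing, so the one with $l=\lfloor4T\rfloor$ is at most $\frac12$. Put $r=2l\le8T$. The matrix $N\tilde W^r-\mathbf 1\mathbf 1^\top$ is positive semidefinite with diagonal at most $\frac12$, so all its entries are at least $-\frac12$. Thus $\tilde W^r=\frac1{2N}\mathbf 1\mathbf 1^\top+\frac12Q$ for a stochastic matrix $Q$.

Let $\vartheta=(1-h)^r\in[1-8s^2,1]$. Both $A$ and $g$ have nonnegative entries, so \eqref{eq:half} gives
\[
x_i^{(r)}\le\frac\vartheta2\,\bar x^{(0)}+\frac\vartheta2\sum_jQ_{ij}x_j^{(0)}+G_i^{(r)} .
\]
Here $G_i^{(r)}$ is a centered Gaussian, independent of $x^{(0)}$, with variance at most $2h(r+2T)\le20s^2$. Let $M_*=\max_i\E e^{\alpha x_i}$, which is finite. Stationarity and H\"older's inequality give
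\[
M_*\le e^{10\alpha^2s^2}M_0^{\vartheta/2}M_*^{\vartheta/2}.
\]
Solve for $M_*$, and use $M_0\le1$ and $\vartheta/(2-\vartheta)\ge2\vartheta-1\ge1-16s^2$.\qed

\subsection{Proof of Lemma~\ref{lem:cut}}
Put $\Lambda=nM(\alpha)\ge n_0/2$ and $\mathcal C^0=[-1,1]\times(-\infty,0]^n$.

(a) Under the standard Gaussian restricted to $\mathcal C^0$, the sum $\Sigma=\sum_je^{\alpha y_j}$ has mean $\Lambda$ and variance at most $\Lambda$. On $\mathcal C_\alpha$ the density of $t$ is proportional to $e^{-t^2/2}\Pp(\Sigma\le(1+\beta t)\Lambda)$. By Chebyshev's inequality, this probability is within $1/(\beta^2t^2\Lambda)$ of $\mathbf 1_{t>0}$. So as $\beta^2\Lambda\to\infty$ the mean of $t$ tends to $(1-e^{-1/2})/\int_0^1e^{-t^2/2}dt>0.45$.

(b) Let $x'$ be the stationary run on $\mathcal C^0$. Its coordinates are independent. The first has mean zero by symmetry, and the others are half-line chains. For agent $i$, the value $\Sigma_i$ of $\Sigma$ at $\Pj_{\mathcal C^0}x_i'$ is a sum of independent $[0,1]$-valued variables with total mean at most $(1-2\beta)\Lambda$. Bernstein's inequality gives
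\[
\Pp\big(\Sigma_i>(1-\beta)\Lambda\big)\le e^{-\beta^2\Lambda/3}\le e^{-\beta^2n_0/6}.
\]
If $\Sigma_i\le(1-\beta)\Lambda$, then $\Pj_{\mathcal C^0}x_i'$ lies in $\mathcal C_\alpha\subset\mathcal C^0$, so it equals $\Pj_{\mathcal C_\alpha}x_i'$. In any case the two projections differ by at most $2\|x_i'-o\|$. A union bound, the Cauchy--Schwarz inequality and Lemma~\ref{lem:compare}(b), applied with $o$ as origin, give
\[
\E\|\Pj_{\mathcal C_\alpha}x'-\Pj_{\mathcal C^0}x'\|\le2\,(22N^2d)^{1/2}\big(Ne^{-\beta^2n_0/6}\big)^{1/2}.
\]
Let $x$ be the run on $\mathcal C_\alpha$ with the same noise. By Lemma~\ref{lem:compare}(a) and $1/h\le d^2T$,
\[
\limsup_k\E\|x^{(k)}-x'^{(k)}\|\le30\,d^{5/2}\,T\,N^{3/2}e^{-\beta^2n_0/12}.
\]
Since $N\le2T$, this is at most $0.1$ when $C_2$ is large.\qed

\subsection{Proof of Lemma~\ref{lem:static}}
We use two published facts. A $1$-strongly log-concave probability measure $\mu$ on a convex set satisfies $\operatorname{Var}_\mu\varphi\le\int\|\nabla\varphi\|^2d\mu$ \cite{BL}. For probability measures $\mu,\mu'$, \cite[Theorem 1]{Peyre} states that
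\begin{equation}\label{eq:peyre}
\Wc_2(\mu,\mu')\le2\sup\Big\{\int\varphi\,d(\mu'-\mu):\ \int\|\nabla\varphi\|^2d\mu\le1\Big\}.
\end{equation}

For $u\ge0$ let $\K^u=\K+B(0,u)$, which is contained in $(1+u)\K$. Let $Z_u=\int_{\K^u}e^{-f}$ and $\pi_u=Z_u^{-1}e^{-f}\mathbf 1_{\K^u}$. Strong convexity gives $\ip x{\nabla f(x)}\ge\|x\|^2-2\sqrt d\|x\|\ge-d$. For Lipschitz $\varphi\ge0$, a change of variables gives
\begin{align}
r\frac{\partial}{\partial r}\int_{r\K^u}\varphi e^{-f}
&=\int_{r\K^u}\big(d\,\varphi+\ip x{\nabla\varphi}-\varphi\ip x{\nabla f}\big)e^{-f}\nonumber\\
&\le\int_{r\K^u}\big(2d\,\varphi+\|x\|\|\nabla\varphi\|\big)e^{-f}.\label{eq:dilate}
\end{align}
Take $\varphi=1$. The left side is nonnegative, so $\int\ip x{\nabla f}d\pi_u\le d$, and hence $\int\|x\|^2d\pi_u\le9d$. Integrating the case $u=0$ in $r$ shows that $Z_u\le e^{2du}Z_0$ for every $u$.

Now let $\varphi$ be Lipschitz with $\int\varphi\,d\pi_u=0$; such functions suffice in \eqref{eq:peyre} by density. Apply \eqref{eq:dilate} to $|\varphi|$ and integrate over $r\in[(1+u)^{-1},1]$. With the Poincar\'e inequality,
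\[
\Big|\int\varphi\,d\pi\Big|\le\frac1{Z_0}\int_{\K^u\setminus\K}|\varphi|e^{-f}\le ue^{2du}\,(2d+3\sqrt d)\,\|\nabla\varphi\|_{L^2(\pi_u)}.
\]
So $\Wc_2(\pi_u,\pi)\le10du\,e^{2du}$. Also $\int q\,d\pi_u\le\frac{u^2}{2\gamma}(1-Z_0/Z_u)\le du^3/\gamma$.

The identity $e^{-q(x)}=\int_0^\infty\mathbf 1_{\K^u}(x)\frac u\gamma e^{-u^2/(2\gamma)}\,\mathrm du$ shows that $\pi^\gamma$ is a mixture of the $\pi_u$, with mixing density at most $e^{2du}\frac u\gamma e^{-u^2/(2\gamma)}$. Since $d\sqrt\gamma\le1$ and $\Wc_2^2$ is convex under mixtures,
\[
\Wc_2^2(\pi^\gamma,\pi)\le Cd^2\gamma,\qquad\E\|X\|^2\le9d,\qquad\E q(X)\le Cd\sqrt\gamma .
\]
The two gradient bounds follow from $\|N\nabla f_i(x)\|\le2\sqrt d+\kappa\|x\|$ and $\|\nabla q\|^2=2q/\gamma$.

Finally, let $H(v)=\E q(X+\sqrt vZ)$. The heat equation and integration by parts in $X$ give
\[
H'(v)=\tfrac12\E\ip{\nabla q(X+\sqrt vZ)}{\nabla U(X)}\le C\sqrt{H(v)J/\gamma}.
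\]
So $\sqrt{H(v)}\le\sqrt{H(0)}+Cv\sqrt{J/\gamma}$. Since $H(0)\le C\gamma J$, we get $H(v)-H(0)\le CJv(1+v/\gamma)$. The smooth part $Nf_i$ contributes at most $\kappa dv/2\le Jv$.\qed

\end{document}
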